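# Asymptotically normal estimation for minimax stochastic programs with nonunique solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a minimax stochastic program has several solutions, the sample average approximation (SAA) of its optimal value generally has a biased, nonnormal limit. We remove both defects by changing the estimator. The tool is a delta theorem with a normal conclusion. It applies to any Lipschitz, directionally differentiable function of the mean of square integrable observations that satisfy the central limit theorem in a separable Banach space. If the plug-in limit is nondegenerate, an explicit combination of values of the function on subsamples is asymptotically standard normal after studentization. Its limiting standard error is, in geometric mean, at most the standard deviation of the plug-in limit. The theorem covers Lipschitz minimax programs on compact sets that are convex in the minimizing variable or have an o-minimal expected objective. We also prove two impossibility results that require no regularity of estimators. No estimator of the absolute semideviation risk measure is asymptotically linear at every distribution on $[0,1]$. For a certain smooth nonconvex program, no estimator has a root-$N$ limit distribution at every point of a normal location model.

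*Keywords:* Sample average approximation; Minimax stochastic programming; Directional delta method; Subsampling; Martingale; Absolute semideviation risk measure

## 1. Introduction

We study estimation of the optimal value

$$v^*:=\min_{x\in X}\max_{y\in Y}\{f(x,y):=\mathbb E[F(x,y,\xi)]\} \tag{1.1}$$

from an iid sample $\xi^1,\dots,\xi^N$ with distribution $P$ on a set $\Xi$. Here $X$ and $Y$ are compact subsets of Euclidean spaces, and $F$ is square integrable and Lipschitz in $(x,y)$ with a square integrable constant. Replacing $f$ by its sample average $\hat f_N$ gives the SAA estimator $\hat v_N$.

For convex–concave problems, Shapiro (2008) proved that

$$N^{1/2}(\hat v_N-v^*)\xrightarrow{\mathscr D}\min_{x\in X^*}\max_{y\in Y^*}\Psi(x,y), \tag{1.2}$$

where $X^*\times Y^*$ is the set of saddle points and $\Psi$ is a Gaussian process. This limit is normal if the saddle point is unique. In general it is neither normal nor centered. Meitz and Shapiro (2025) obtained limits of the same kind for problems that are convex in $x$ or have unique Lagrange multipliers. They too use uniqueness to obtain normality, and they point to statistical inference as the next task.

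We ask whether the nonnormality belongs to the problem or only to the SAA estimator. Our main result is that it belongs to the estimator. Suppose that the optimal value is directionally differentiable at $f$, and that the resulting limit of $N^{1/2}(\hat v_N-v^*)$ has variance $c^2>0$. We construct statistics $\check v_N$ and $\hat s_N$ such that

$$\frac{N^{1/2}(\check v_N-v^*)}{\hat s_N}\xrightarrow{\mathscr D}\mathcal N(0,1),\qquad \hat s_N\xrightarrow{\mathscr D}s,\qquad \mathbb E[\log s]\le\log c. \tag{1.3}$$

If the derivative is linear on the support of $\Psi$, then $\check v_N$ is asymptotically equivalent to $\hat v_N$. Otherwise the last inequality is strict. The construction uses only optimal values of SAA problems on subsamples, and it is the same for every Lipschitz function of a mean.

It rests on the following observation. Average the SAA value over all subsamples of size $\lceil j^2/(2N)\rceil$ of the first $j$ observations, and multiply by $j$. As a function of $j$, the result is asymptotically $jv^*$ plus a continuous martingale, and the quadratic variation of this martingale can be estimated from the data.

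We also examine how far this can be improved. In the convex–concave case a randomized variant is asymptotically normal without studentization, with variance $\max_{X^*\times Y^*}\mathbb{V}\mathrm{ar}[F(x,y,\xi)]$. For bounded, uniformly Lipschitz $F$, we show that no estimator that is root-$N$ consistent everywhere has a normal limit with smaller variance, apart from a nowhere dense set of distributions, when $X^*$ or $Y^*$ is a singleton. Normality cannot be strengthened to asymptotic linearity, even for the absolute semideviation that motivated Shapiro (2008). Without directional differentiability, there may be no estimator with a root-$N$ limit distribution at every $P$, and no confidence interval of root-$N$ length with asymptotically exact coverage at every $P$.

The directional delta method is due to Shapiro (1991) and Dümbgen (1993). Quantiles of its limit can be estimated by resampling or numerical differentiation (Politis and Romano, 1994; Hong and Li, 2018; Fang and Santos, 2019). This already gives confidence intervals when the limit distribution is continuous, but it leaves the limit unchanged. The results of van der Vaart (1991) and Hirano and Porter (2012) exclude regular and locally unbiased estimators where the derivative is nonlinear. Accordingly, our positive results are pointwise in $P$. Our negative results, unlike theirs, assume only pointwise properties of the estimator.

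The closest positive results known to us are those of Luedtke and van der Laan (2016, 2018) and Shi et al. (2020). They treat maxima with nonunique maximizers, using explicit influence functions and conditions on a remainder term. The idea of weighting martingale increments to obtain normality comes from this work and from Hadad et al. (2021). Smoothing by subsample averages was studied by Bühlmann and Yu (2002), and our variance estimate is a form of the infinitesimal jackknife of Efron (2014). The new step is that positive homogeneity of the derivative is enough to produce the martingale.

Section 2 proves the delta theorem. Section 3 applies it to minimax and risk averse programs. Section 4 contains the lower bounds and impossibility results.

## 2. Normal delta theorem

Let $\mathscr X$ be a separable Banach space, let $g:\mathscr X\to\mathbb R$, and let $\phi^1,\phi^2,\dots$ be iid random elements of $\mathscr X$ with mean $f$. We wish to estimate $\vartheta^*:=g(f)$. Write $\hat f_I$ for the average of $\phi^i$ over $i\in I$, and $\hat f_j$ when $I=\{1,\dots,j\}$. We make the following assumptions.

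**(C1)** $\mathbb E\|\phi^1\|^2<\infty$, and $N^{1/2}(\hat f_N-f)$ converges in distribution to a Gaussian element $\Psi$.

**(C2)** The function $g$ is Lipschitz, and for every $\gamma$ in the support $\mathscr E$ of $\Psi$ there exists the limit

$$D(\gamma):=\lim_{\tau\downarrow0}D_\tau(\gamma),\qquad D_\tau(\gamma):=\frac{g(f+\tau\gamma)-g(f)}{\tau}.$$

We may take the Lipschitz constant to be one. The set $\mathscr E$ is a closed linear subspace. It contains $Z^j:=\phi^j-f$ w.p.1, since $Z^j$ and $\Psi$ have the same covariance. The functions $D_\tau$ and $D$ vanish at zero and are 1-Lipschitz, so $D_\tau\to D$ uniformly on compact subsets of $\mathscr E$. Also, $D$ is positively homogeneous. The plug-in estimator satisfies

$$N^{1/2}(g(\hat f_N)-\vartheta^*)\xrightarrow{\mathscr D}D(\Psi). \tag{2.1}$$

Let $b$ and $c^2$ be the mean and the variance of $D(\Psi)$.

We now define the estimator. For $1\le j\le N$ put $m_j:=\lceil j^2/(2N)\rceil$. Let $\mathbb E_j$ denote expectation over a uniformly chosen set $I\subset\{1,\dots,j\}$ of size $m_j$, with the data held fixed. Under this distribution, let $\Lambda_j$ be the variance of the least squares approximation of $g(\hat f_I)$ by an affine function of the indicators $\mathbf 1\{i\in I\}$, $i\le j$. Set

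$$S_j:=j\,\mathbb E_j[g(\hat f_I)],\qquad \hat\sigma_j^2:=\frac{j^2}{2N-j}\Lambda_j. \tag{2.2}$$

Let $n:=\lfloor N^{1/2}\rfloor$. Let $g_1,\dots,g_n$ be the values of $g$ at the averages of $n$ disjoint blocks of $n$ observations, and let $\bar g$ be their mean. Set

$$\hat b:=n^{1/2}(\bar g-g(\hat f_N)),\qquad \hat c^2:=\sum_{i=1}^n(g_i-\bar g)^2,\qquad S_0:=(2N)^{1/2}\hat b.$$

Finally, define

$$a_j:=\exp\Big\{\frac12\sum_{i=1}^{j-1}\frac{1-\hat\sigma_i^2/\hat c^2}{N-i}\Big\},\qquad
\check\vartheta_N:=\frac{\sum_{j=1}^Na_j(S_j-S_{j-1})}{\sum_{j=1}^Na_j},\qquad
\hat s_N:=\frac{N\hat c}{\sum_{j=1}^Na_j}, \tag{2.3}$$

with $a_j:=1$ if $\hat c=0$.

The limiting objects are as follows. Let $W$ be a Brownian motion in $\mathscr E$ with $W_1$ distributed as $\Psi$. Let $\Pi$ be the orthogonal projection in $L_2$ onto the closure of $\{\ell(\Psi):\ell\in\mathscr X^*\}$. For $t\in[0,1]$ and $w\in\mathscr E$ put

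$$u(t,w):=\mathbb E\big[D(w+\sqrt{2-t}\,\Psi)\big],\qquad
\sigma(t,w):=\frac{\|\Pi D(w+\sqrt{2-t}\,\Psi)\|_2}{\sqrt{2-t}}. \tag{2.4}$$

Both functions are continuous. Write $M_t:=u(t,W_t)$ and $\sigma_t:=\sigma(t,W_t)$.

Let $L\ge0$ be the smallest constant such that $|D(w+rh)-D(w)|\le L|r|$ for all $w\in\mathscr E$, $r\in\mathbb R$, and all $h=\mathbb E[\ell(\Psi)\Psi]$ with $\ell\in\mathscr X^*$ and $\mathbb E[\ell(\Psi)^2]=1$. Clearly $L^2\le\mathbb E\|\Psi\|^2$.

**Proposition 2.1.** *Suppose that* (C1) *and* (C2) *hold. Then $M$ is a continuous martingale with $M_0=\sqrt2\,b$ and quadratic variation $\int_0^t\sigma_r^2\,dr$, and $\sigma_t\le L$. If $c>0$, then $\sigma_1>0$ w.p.1.*

**Proof.** We have $M_t=\mathbb E[D(W_2)\mid W_r,\ r\le t]$, and homogeneity gives $M_0=\sqrt2\,b$.

If $D$ is replaced by a smooth, compactly supported function of finitely many linear functionals, the formula for the quadratic variation follows from Itô's formula and Gaussian integration by parts. Such functions approximate $D(W_2)$ in $L_2$. Both $\langle M\rangle_t^{1/2}$ and $(\int_0^t\sigma_r^2dr)^{1/2}$ are random seminorms in $D$, with $L_2$ norms at most $\|D(W_2)\|_2$. The formula therefore passes to the limit.

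Let $\eta=\ell(\Psi)$ have variance one and let $h=\mathbb E[\eta\Psi]$. Then $\Psi-\eta h$ is independent of $\eta$. Hence, for $r>0$,

$$\mathbb E[\eta D(w+r\Psi)]=\mathbb E\big[\eta\{D(w+r\Psi)-D(w+r\Psi-r\eta h)\}\big]\le rL.$$

The supremum over $\ell$ gives $\sigma(t,w)\le L$.

For the last assertion, use the expansion $\Psi=\sum_i\eta_ih_i$, where the variables $\eta_i=\ell_i(\Psi)$ form an orthonormal basis of the range of $\Pi$ and $h_i=\mathbb E[\eta_i\Psi]$. Put $\psi_k(w):=\mathbb E[\eta_kD(w+\Psi)]$, so that $\sigma(1,w)^2=\sum_k\psi_k(w)^2$. The function

$$(r_1,\dots,r_q)\mapsto u\Big(1,\;w+\sum_{i\le q}r_ih_i\Big)$$

is a Gaussian convolution of a Lipschitz function. It is thus real analytic, and its $k$th partial derivative is $\psi_k(w+\sum r_ih_i)$. Consequently, for $q\ge k$, the event $\{\psi_k(\Psi)=0\}$ has conditional probability zero or one given $(\eta_i)_{i>q}$. By the zero–one law its probability is zero or one.

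If this probability is zero for some $k$, then $\sigma_1>0$ w.p.1. Otherwise all $\psi_k$ vanish on $\mathscr E$ by continuity. Since the $h_k$ span a dense subspace of $\mathscr E$, the function $u(1,\cdot)$ is then constant. Dividing the inequality $|u(1,rw)-rD(w)|\le\mathbb E\|\Psi\|$ by $r$ and letting $r\to\infty$ gives $D=0$, and hence $c=0$. □

We use two known consequences of (C1). First, the polygonal process through the points $W_j^N:=N^{-1/2}\sum_{i\le j}Z^i$ converges in distribution to $W$ in $C([0,1],\mathscr E)$ (Kuelbs, 1973).

Second, let $r^i$ be the difference between $Z^i$ and its conditional expectation on a finite partition of its range. Along a refining sequence of partitions that generates the Borel sets, $\sup_m\mathbb E\|m^{-1/2}\sum_{i\le m}r^i\|$ tends to zero. This is Pisier's approximation theorem (see Ledoux and Talagrand, 1991, Section 10.1). Also $\mathbb E\|r^1\|^2\to0$, and the Efron–Stein inequality gives $\mathbb{V}\mathrm{ar}\|\sum_{i\le m}r^i\|\le2m\mathbb E\|r^1\|^2$. Thus for every $\varepsilon>0$ there is a decomposition

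$$Z^i=\sum_{k=1}^qz_k\mathbf 1\{Z^i\in A_k\}+r^i,\qquad
\nu(r):=\sup_m\Big(\mathbb E\Big\|m^{-1/2}\sum_{i\le m}r^i\Big\|^2\Big)^{1/2}\le\varepsilon, \tag{2.5}$$

where $z_k\in\mathscr E$, the cells $A_k$ have positive probabilities, and $\mathbb E[r^i]=0$. In particular, $\nu(Z)<\infty$ and the variables $N\|\hat f_N-f\|^2$ are uniformly integrable.

Put $M_j^N:=N^{-1/2}(S_j-j\vartheta^*)$.

**Proposition 2.2.** *Suppose that* (C1) *and* (C2) *hold. Then, for every $\delta\in(0,1)$,*

$$\max_{\delta N\le j\le N}\Big\{|M_j^N-u(j/N,W_j^N)|+|\hat\sigma_j-\sigma(j/N,W_j^N)|\Big\}=o_p(1). \tag{2.6}$$

*Moreover,*

$$\max_{1\le j\le N}(j/N)^{1/2}\big\{(M_j^N)^2+\hat\sigma_j^2\big\}=O_p(1), \tag{2.7}$$

*and, with a constant $C$ independent of $j$ and $N$,*

$$\|M_N^N-M_j^N\|_2\le C(1-j/N)^{1/2},\qquad N/2\le j\le N. \tag{2.8}$$

**Proof.** Bars denote averages over the indicated indices. Consider the function

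$$\zeta_j(I):=jN^{-1/2}(g(\hat f_I)-\vartheta^*)=D_\tau(jN^{-1/2}\bar Z_I),\qquad \tau:=N^{1/2}/j.$$

Its mean under $\mathbb E_j$ is $M_j^N$. The norm of its projection onto the span of the centered indicators is $(2-j/N)^{1/2}\hat\sigma_j$. Hence $M_j^N$ and $\hat\sigma_j$ are 1-Lipschitz functions of $\zeta_j$ in the $L_2$ norm of $\mathbb E_j$.

We begin with a maximal inequality. For $r$ as in (2.5), or for $r=Z$, let $H_j(r):=j^2N^{-1}\mathbb E_j\|\bar r_I\|^2$. We claim that, for $\kappa>0$,

$$\operatorname{Prob}\Big\{\max_{j\le N}(j/N)^{1/2}H_j(r)>\kappa\Big\}\le110\,\nu(r)^2/\kappa. \tag{2.9}$$

Let $\mathscr G_j$ be the sigma algebra of events invariant under permutations of the first $j$ observations. These sigma algebras decrease in $j$. On a nonempty block $2^{-k-1}N<j\le2^{-k}N$, the numbers $m_j$ lie between their smallest value $\mu$ and $4\mu$. Since $j^2/N\le2m_j$, on this block

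$$H_j(r)\le\mathbb E[R\mid\mathscr G_j],\qquad R:=\frac2\mu\max_{m\le4\mu}\Big\|\sum_{i\le m}r^i\Big\|^2.$$

Doob's $L_2$ inequality gives $\mathbb E[R]\le32\nu(r)^2$. By the maximal inequality for reverse martingales, the maximum of $H_j(r)$ over the block exceeds $\kappa2^{k/2}$ with probability at most $32\nu(r)^22^{-k/2}/\kappa$. Summing over $k$ proves (2.9). Since $(M_j^N)^2$ and $\hat\sigma_j^2$ are at most $H_j(Z)$, we obtain (2.7).

To prove (2.6), fix a decomposition (2.5). Let $\Gamma_k^j(I)$ be $jN^{-1/2}$ times the difference between the relative frequencies of the cell $A_k$ in $I$ and in $\{1,\dots,j\}$. Then

$$jN^{-1/2}\bar Z_I=W_j^N+\sum_k\Gamma_k^jz_k+R_j,\qquad \mathbb E_j\|R_j\|^2\le4H_j(r).$$

By (2.9), outside an event of probability at most $110\varepsilon\delta^{-1/2}$, deleting $R_j$ changes $M_j^N$ and $\hat\sigma_j$ by at most $2\varepsilon^{1/2}$ for all $j\ge\delta N$.

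Let $(\Gamma,\Psi)$ be the joint Gaussian limit of the centered and normalized cell frequencies and sample mean, and put $\Psi':=\sum_k\Gamma_kz_k$. By Fatou's lemma, $\mathbb E\|\Psi-\Psi'\|^2\le\varepsilon^2$. Define $u'$ and $\sigma'$ as in (2.4), using $\Psi'$ and the projection onto the span of the $\Gamma_k$. For both $\sigma$ and $\sigma'$ we may instead project onto the Gaussian space spanned by $\Gamma$ and $\Psi$ together, because the added orthogonal directions are independent of the variable being projected. Hence $|u-u'|\le\sqrt2\,\varepsilon$ and $|\sigma-\sigma'|\le\varepsilon$.

It remains to treat $\zeta'_j:=D_\tau(w+\sum_k\Gamma_k^jz_k)$. This function is invariant under permutations of indices within cells. So is its least squares approximation, which is therefore an affine function of $\Gamma_1^j,\dots,\Gamma_{q-1}^j$.

Fix a data sequence whose cell frequencies converge to the cell probabilities, and let $N\to\infty$ with $j/N\to t\in[\delta,1]$. We have

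$$\frac{j^2}{N}\Big(\frac1{m_j}-\frac1j\Big)\to2-t.$$

By the central limit theorem for the multivariate hypergeometric distribution, $\Gamma^j$ converges in distribution to $\sqrt{2-t}\,\Gamma$, and its fourth moments are bounded. If also $w$ converges in $\mathscr E$, then the mean of $\zeta'_j$, its covariances with $\Gamma^j$, and the covariance matrix of $\Gamma^j$ converge to their Gaussian counterparts. The covariance matrix of $(\Gamma_1,\dots,\Gamma_{q-1})$ is nonsingular.

It follows that the two statistics computed from $\zeta'_j$ differ from $u'(j/N,w)$ and $\sigma'(j/N,w)$ by $o(1)$, uniformly over $j\ge\delta N$ and $w$ in any compact subset of $\mathscr E$. By the invariance principle, all $W_j^N$ lie in a fixed compact set with probability arbitrarily close to one. Letting $\varepsilon\to0$ proves (2.6).

For (2.8), order $\{1,\dots,N\}$ at random, independently of the data. Let $I'$ consist of the first $m_N$ entries, and let $I$ consist of the first $m_j$ entries that do not exceed $j$. Each set has the required uniform distribution. Since $0\le m_N-m_j\le N-j$, their symmetric difference has at most $2(N-j)$ elements. As $m_j\ge N/8$ and $\nu(Z)<\infty$, we obtain

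$$\mathbb E\|\hat f_I-\hat f_{I'}\|^2\le C(N-j)/N^2.$$

By Jensen's inequality, the same bound holds for $\mathbb E(S_N/N-S_j/j)^2$. Also $\|S_j/j-\vartheta^*\|_2\le CN^{-1/2}$. Now (2.8) follows from

$$M_N^N-M_j^N=N^{1/2}(S_N/N-S_j/j)+(N-j)N^{-1/2}(S_j/j-\vartheta^*).\qquad\square$$

The two propositions lead to our main result.

**Theorem 2.1.** *Suppose that* (C1) *and* (C2) *hold.*

(i) *If $c>0$, then*

$$\frac{N^{1/2}(\check\vartheta_N-\vartheta^*)}{\hat s_N}\xrightarrow{\mathscr D}\mathcal N(0,1)\quad\text{and}\quad\hat s_N\xrightarrow{\mathscr D}s, \tag{2.10}$$

*where $c/2\le s\le(c^2+L^2)/(2c)$ and $\mathbb E[\log s]\le\log c$. The last inequality is strict unless $D$ is linear on $\mathscr E$.*

(ii) *If $c>0$ and $D$ is linear on $\mathscr E$, then $s=c$ and $\check\vartheta_N=g(\hat f_N)+o_p(N^{-1/2})$.*

(iii) *Let statistics $\hat L_N$ converge in probability to a constant $\bar L\ge L$, and let $\eta$ be standard normal and independent of the data. Then*

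$$\tilde\vartheta_N:=\frac{S_N-S_0}{N}+\frac{\eta}{N^{1/2}}\Big[\hat L_N^2-\frac1N\sum_{j=1}^N\hat\sigma_j^2\Big]_+^{1/2} \tag{2.11}$$

*satisfies $N^{1/2}(\tilde\vartheta_N-\vartheta^*)\xrightarrow{\mathscr D}\mathcal N(0,\bar L^2)$.*

**Proof.** For each $N$, the variables $n^{1/2}(g_i-\vartheta^*)$ are iid. They converge in distribution to $D(\Psi)$ and have uniformly integrable squares. The weak law of large numbers and (2.1) give $\hat b\to b$ and $\hat c\to c$ in probability. In particular, $M_0^N\to M_0$. By (2.6) and the invariance principle,

$$\big(M^N_{\lfloor tN\rfloor},\hat\sigma_{\lfloor tN\rfloor},W^N_{\lfloor tN\rfloor}\big)\xrightarrow{\mathscr D}(M_t,\sigma_t,W_t) \tag{2.12}$$

in the uniform norm on each interval $[\delta,1]$.

Suppose that $c>0$, and put

$$a(t):=\exp\Big\{\frac12\int_0^t\frac{1-\sigma_r^2/c^2}{1-r}\,dr\Big\},\qquad 0\le t<1.$$

This process is adapted and continuously differentiable, and

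$$\int_0^ta(r)^2\sigma_r^2\,dr=c^2\Big(1-\exp\Big\{-\int_0^t\frac{\sigma_r^2}{c^2(1-r)}\,dr\Big\}\Big).$$

Since $\sigma_1>0$, the right-hand side tends to $c^2$ as $t\to1$. Thus the continuous martingale $\int a\,dM$ has the nonrandom total quadratic variation $c^2$. Consequently,

$$\int_0^1a\,dM\sim\mathcal N(0,c^2). \tag{2.13}$$

We claim that

$$\Big(\sum_{j=1}^Na_j(M_j^N-M_{j-1}^N),\ \frac1N\sum_{j=1}^Na_j,\ W_N^N\Big)\xrightarrow{\mathscr D}\Big(\int_0^1a\,dM,\ \int_0^1a\,dt,\ W_1\Big). \tag{2.14}$$

Fix $\varepsilon>0$. By (2.7), (2.12) and $\sigma_1>0$, there are constants $\kappa<\infty$ and $\rho,\delta_0\in(0,1/4)$ such that, for large $N$, the following hold with probability at least $1-\varepsilon$:

$$\hat c\ge c/2,\qquad (M_j^N)^2+\hat\sigma_j^2\le\kappa(N/j)^{1/2}\ \ (j\ge1),\qquad \hat\sigma_j^2\ge2\rho\hat c^2\ \ (j\ge(1-\delta_0)N).$$

We work on this event. Take $\delta<\delta_0$ and split the sums at $j_1:=\lfloor\delta N\rfloor$ and $j_2:=\lfloor(1-\delta)N\rfloor$. In the estimates below $N$ is large, and the constants do not depend on $N$ or $\delta$. The definition of the weights gives

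$$|\log(a_{j+1}/a_j)|+|a_{j+1}/a_j-1|\le C\frac{(N/j)^{1/2}}{N-j},\qquad j<N. \tag{2.15}$$

For $j\le j_1+1$ it follows that $a_j=1+O(\delta^{1/2})$. Summation by parts shows that the initial part of the first sum in (2.14) differs from $M_{j_1}^N-M_0^N$ by at most

$$|a_{j_1}-1||M^N_{j_1}|+\sum_{1\le j<j_1}|a_{j+1}-a_j||M_j^N|\le C\delta^{1/4}+\frac CN\sum_{1\le j<j_1}(N/j)^{3/4}=O(\delta^{1/4}).$$

For $j>j_2$, the lower bound on $\hat\sigma_j^2$ gives $a_j\le C((N-j+1)/N)^{\rho-1/2}$. The final part of the first sum equals

$$a_{j_2+1}(M_N^N-M_{j_2}^N)+\sum_{j_2<j<N}(a_{j+1}-a_j)(M_N^N-M_j^N).$$

By (2.8) and (2.15), its expected absolute value on our event is at most

$$C\delta^\rho+C\sum_{1\le l\le\delta N+1}l^{-1}(l/N)^\rho=O(\delta^\rho).$$

The initial and final parts contribute $O(\delta^{1/2})$ to $N^{-1}\sum a_j$.

On the middle part, divide the weights by $a_{j_1+1}=1+O(\delta^{1/2})$ and sum by parts. This produces boundary terms and ordinary Riemann sums. By (2.12), the two resulting expressions converge in distribution to

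$$\int_\delta^{1-\delta}\frac{a(t)}{a(\delta)}\,dM_t\quad\text{and}\quad\int_\delta^{1-\delta}\frac{a(t)}{a(\delta)}\,dt,$$

jointly with $M_{j_1}^N-M_0^N\to M_\delta-M_0$ and $W_N^N\to W_1$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (2.14).

The studentized statistic in (2.10) equals the first sum in (2.14) divided by $\hat c$. Hence (2.10) holds with $s=c/\int_0^1a\,dt$. The deterministic bounds on $s$ follow from

$$(1-t)^{(L^2/c^2-1)/2}\le a(t)\le(1-t)^{-1/2}.$$

Let $Q:=\int_0^1\sigma_t^2dt$. By Jensen's inequality and Fubini's theorem,

$$\log\int_0^1a\,dt\ge\int_0^1\log a\,dt=\tfrac12(1-Q/c^2).$$

The variables $u(1,W_1)-M_0$ and $u(1,W_2-W_1)-M_0$ are projections of $D(W_2)-M_0$ onto two orthogonal subspaces of $L_2$. Each has variance $\mathbb E[Q]$. Therefore $2\mathbb E[Q]\le\mathbb{V}\mathrm{ar}[D(W_2)]=2c^2$, which gives $\mathbb E[\log s]\le\log c$.

Equality forces $D(w+w')=u(1,w)+u(1,w')-M_0$ almost everywhere, and by continuity for all $w,w'\in\mathscr E$. Since $D(0)=0$, the function $D$ is then additive, hence linear. This proves (i).

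If $D$ is linear, then $M_t=D(W_t)$, $\sigma_t=c$ and $a(t)=1$. Assertion (ii) follows from (2.14), because $N^{1/2}(g(\hat f_N)-\vartheta^*)=D(W_N^N)+o_p(1)$.

For (iii), note that $Q\le\bar L^2$. By (2.7) and (2.12), $N^{1/2}(\tilde\vartheta_N-\vartheta^*)$ converges in distribution to $M_1-M_0+(\bar L^2-Q)^{1/2}\eta$. The characteristic function of this variable at $z$ is

$$e^{-z^2\bar L^2/2}\,\mathbb E\big[\exp\{\mathrm iz(M_1-M_0)+z^2Q/2\}\big]=e^{-z^2\bar L^2/2},$$

since the expression in the expectation is the final value of a bounded martingale starting at one. □

**Remark 2.1.** Polynomially many evaluations of $g$ suffice. Let $e(I)$ be the vector of centered indicators, scaled so that $|e(I)|^2=j-1$. Then

$$\Lambda_j=\big|\mathbb E_j[(g(\hat f_I)-g(\hat f_j))e(I)]\big|^2.$$

Replace this expectation, and the one defining $S_j$, by averages over $N^3$ independent random subsets. This changes $M_j^N$ and $\hat\sigma_j$ by $O(N^{-1})$ in $L_2$, uniformly in $j$. Thus (2.6)–(2.8), and with them Theorem 2.1, remain valid.

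## 3. Applications to minimax stochastic problems

We return to problem (1.1) under the following assumptions.

**(A1)** The sets $X$ and $Y$ are nonempty and compact. The function $F$ is measurable in $\xi$, has a finite second moment at some point of $X\times Y$, and is Lipschitz in $(x,y)$ with a constant $K(\xi)$ such that $\mathbb E[K(\xi)^2]<\infty$.

**(A2)** At least one of the following holds:

- (a) $X$ is convex and $F$ is convex in $x$;
- (b) $Y$ is a singleton;
- (c) $X$, $Y$ and $f$ are definable in an o-minimal expansion of the real field.

Condition (c) holds, for example, if $X$ and $Y$ are semialgebraic and $f$ is either semialgebraic or real analytic near $X\times Y$ (van den Dries and Miller, 1996). It involves no convexity or constraint qualification, and it concerns only the expected objective.

Take $\mathscr X:=C(X\times Y)$, $\phi^j:=F(\cdot,\cdot,\xi^j)$ and $g:=V$, where $V(\phi):=\min_x\max_y\phi(x,y)$. The function $V$ is 1-Lipschitz. Denote the estimators (2.3) and (2.11) by $\check v_N$ and $\tilde v_N$.

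To specify $\hat L_N$, put

$$\Delta_\phi(x,y):=2\max_{y'}\phi(x,y')-\phi(x,y)-V(\phi).$$

This function is nonnegative. The zero set $\mathscr Z$ of $\Delta_f$ consists of the pairs in which $x$ solves (1.1) and $y$ maximizes $f(x,\cdot)$. If the problem is *convex–concave*, meaning that $X$ and $Y$ are convex and $F$ is convex in $x$ and concave in $y$, we use instead

$$\Delta_\phi(x,y):=\max_{y'}\phi(x,y')-\min_{x'}\phi(x',y),$$

so that $\mathscr Z=X^*\times Y^*$. In both cases, let $\hat L_N^2$ be the largest sample variance of $F(x,y,\xi)$ over the set $\{\Delta_{\hat f_N}\le N^{-1/4}\}$.

**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold. Then $N^{1/2}(\hat v_N-v^*)$ has a limit distribution. If its variance $c^2$ is positive, then* (1.3) *holds, together with the other conclusions of Theorem* 2.1(i)–(ii). *Whether or not $c$ is positive,*

$$N^{1/2}(\tilde v_N-v^*)\xrightarrow{\mathscr D}\mathcal N(0,\bar\sigma^2),\qquad\bar\sigma^2:=\max_{(x,y)\in\mathscr Z}\mathbb{V}\mathrm{ar}[F(x,y,\xi)]. \tag{3.1}$$

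**Proof.** Assumption (A1) implies (C1) (Araujo and Giné, 1980, Corollary 7.17). We verify (C2).

In case (a), $V$ is Hadamard directionally differentiable at $f$ tangentially to the cone of continuous functions that are convex in $x$ (Meitz and Shapiro, 2025, Proposition 2.3). The tangent cone at $f$ is closed and contains $N^{1/2}(\hat f_N-f)$, so it contains $\mathscr E$. Since $V$ is Lipschitz, (C2) follows. In case (b), the derivative in a direction $\gamma$ is the minimum of $\gamma$ over the solution set (Shapiro, 1991).

In case (c), first let $\gamma$ be a polynomial. Then $\tau\mapsto D_\tau(\gamma)$ is bounded and definable. By the o-minimal monotonicity theorem it is monotone near zero, and so it has a limit. Polynomials are dense in $\mathscr X$ and the functions $D_\tau$ are 1-Lipschitz. Hence the limit exists for every $\gamma\in\mathscr X$.

The first two assertions now follow from (2.1) and Theorem 2.1.

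For (3.1), we show that

$$|D(\gamma)-D(\gamma')|\le\max_{\mathscr Z}|\gamma-\gamma'|,\qquad\gamma,\gamma'\in\mathscr E. \tag{3.2}$$

In the convex–concave case this follows from the formula $D(\gamma)=\min_{X^*}\max_{Y^*}\gamma$ (Shapiro, 2008, Proposition 2.1). Otherwise, let $x_\tau$ solve the minimax problem for $f+\tau\gamma'$, and let $y_\tau$ maximize $(f+\tau\gamma)(x_\tau,\cdot)$. Then

$$V(f+\tau\gamma)-V(f+\tau\gamma')\le\tau(\gamma-\gamma')(x_\tau,y_\tau).$$

All limit points of $(x_\tau,y_\tau)$ as $\tau\downarrow0$ belong to $\mathscr Z$. Together with the same argument for $\gamma$ and $\gamma'$ exchanged, this gives (3.2).

For $h$ as in the definition of $L$, the Cauchy–Schwarz inequality gives $h(x,y)^2\le\mathbb{V}\mathrm{ar}[F(x,y,\xi)]$. Hence (3.2) implies $L\le\bar\sigma$.

Finally, $\|\Delta_{\hat f_N}-\Delta_f\|=O_p(N^{-1/2})$. With probability tending to one, therefore,

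$$\mathscr Z\subset\{\Delta_{\hat f_N}\le N^{-1/4}\}\subset\{\Delta_f\le2N^{-1/4}\}.$$

Compactness and the uniform law of large numbers for the sample variances give $\hat L_N\to\bar\sigma$ in probability. Theorem 2.1(iii) now applies. □

In particular, if $c>0$, the ordinary normal confidence interval with center $\check v_N$ and standard error $\hat s_NN^{-1/2}$ has asymptotically exact coverage. No continuity of the SAA limit distribution is needed.

As an example, consider minimization over a convex compact set $X$ of the absolute semideviation risk measure

$$\rho_\lambda[G(x,\xi)]:=\mathbb E[G(x,\xi)]+\lambda\,\mathbb E\big[G(x,\xi)-\mathbb E[G(x,\xi)]\big]_+,\qquad\lambda\in(0,1].$$

Suppose that $G$ takes values in $[0,1]$, is convex in $x$, and is Lipschitz in $x$ with a square integrable constant. By Shapiro (2008, Section 3), this is a convex–concave problem with minimizing variables $(x,t)\in X\times[0,1]$, maximizing variable $\alpha\in[0,1]$, and integrand

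$$G(x,\xi)+\lambda\alpha[G(x,\xi)-t]_++\lambda(1-\alpha)[t-G(x,\xi)]_+. \tag{3.3}$$

There, normality of the SAA value is proved when the solution $x^*$ is unique and $G(x^*,\xi)$ has no atom at its mean. Theorem 3.1 needs neither condition. Every auxiliary problem in (2.2) is a convex SAA problem of the original form.

## 4. Lower bounds and impossibility results

In this section estimators are arbitrary and may be randomized. We write $v(P)$ for the optimal value under $P$. An estimator $T_N$ is *asymptotically linear* at $P$ if

$$T_N=v(P)+\frac1N\sum_{j=1}^N\psi(\xi^j)+o_p(N^{-1/2})$$

for some $\psi\in L_2(P)$ with mean zero.

The proofs use Baire's theorem to obtain local uniformity from pointwise assumptions. Arguments of this kind are familiar from the study of superefficiency begun by Le Cam (1953).

**Theorem 4.1.** *Let the problem be convex–concave and satisfy* (A1) *with $F$ and $K$ bounded. Suppose that $T_N-v(P)=O_p(N^{-1/2})$ at every distribution $P$ on $\Xi$. Then there is a set $\mathscr U$ of distributions, open and dense in total variation, such that the following hold at every $P\in\mathscr U$.*

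(i) *If $X^*$ or $Y^*$ is a singleton and $N^{1/2}(T_N-v(P))\xrightarrow{\mathscr D}\mathcal N(\mu,\tau^2)$, then $\tau^2\ge\bar\sigma^2$.*

(ii) *If $T_N$ is asymptotically linear at $P$, then*

$$d(h):=\min_{x\in X^*}\max_{y\in Y^*}\mathbb E[h(\xi)F(x,y,\xi)]$$

*is linear on the space of bounded functions $h$ with mean zero.*

**Proof.** For $k=1,2,\dots$, consider the set of distributions $P$ such that

$$\operatorname{Prob}_P\{N^{1/2}|T_N-v(P)|\le k\}\ge1/2\quad\text{for all }N.$$

These sets are closed, since $v$ is continuous in total variation. They cover the complete metric space of all distributions. The union $\mathscr U$ of their interiors is therefore dense.

Let $P$ lie in the interior of the $k$th set. Take a bounded $h$ with mean zero and variance one, take $r>0$, and put $dP_N:=(1+rN^{-1/2}h)\,dP$ for large $N$. The convex–concave derivative formula gives $N^{1/2}(v(P_N)-v(P))\to rd(h)$. Hence, for large $N$, the event

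$$E_N:=\{|N^{1/2}(T_N-v(P))-rd(h)|\le k+1\}$$

has probability at least $1/2$ under $P_N$.

If $T_N$ is asymptotically linear at $P$, Le Cam's third lemma shows that under $P_N$ the limit of $N^{1/2}(T_N-v(P))$ is $\mathcal N(r\mathbb E[\psi h],\mathbb E[\psi^2])$. Since $r$ can be arbitrarily large, $d(h)=\mathbb E[\psi h]$. This proves (ii).

For $q>1$, the $q$th moment under $P$ of the likelihood ratio of the sample tends to $e^{q(q-1)r^2/2}$. Hölder's inequality gives

$$\liminf_{N\to\infty}\operatorname{Prob}_P(E_N)\ge2^{-q/(q-1)}e^{-qr^2/2}.$$

Compare this with the tail of $\mathcal N(\mu,\tau^2)$ as $r\to\infty$, and then let $q\downarrow1$. We obtain $\tau^2\ge d(h)^2$.

We may assume that $\bar\sigma>0$. Let $(x,y)$ attain the maximum in (3.1), and take $h=\pm(F(x,y,\cdot)-v(P))/\bar\sigma$. Use the plus sign if $X^*$ is a singleton, and the minus sign otherwise. Then $|d(h)|\ge\bar\sigma$, which proves (i). □

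**Corollary 4.1.** *For $\lambda\in(0,1]$, no estimator of $\rho_\lambda[\xi]$ is asymptotically linear at every distribution on $[0,1]$.*

**Proof.** Such an estimator would satisfy the hypothesis of Theorem 4.1 for the integrand (3.3) with $G=\xi$. Let $P$ be nondegenerate with mean $\mu$. The unique optimal $t$ is $\mu$, and

$$Y^*=[P\{\xi<\mu\},\,P\{\xi\le\mu\}].$$

At $t=\mu$ the integrand equals $\xi+\lambda[\mu-\xi]_++\lambda\alpha(\xi-\mu)$. Thus

$$d(h)+d(-h)=\lambda P\{\xi=\mu\}\,|\mathbb E[h\xi]|,$$

and $d$ is nonlinear if $P$ has an atom at its mean. Nondegenerate distributions with such an atom are dense in total variation, so one of them belongs to $\mathscr U$. This contradicts Theorem 4.1(ii). □

For this functional, then, $\tilde v_N$ is asymptotically normal at every distribution on $[0,1]$, although no estimator is asymptotically linear at all of them.

Finally, we show that (A2) cannot be omitted, even if $F$ is infinitely differentiable and affine in $y$. The analytic continuation step below follows Hirano and Porter (2012) and Andrews (2012). The construction of the problem is what allows us to dispense with their uniformity requirements.

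**Theorem 4.2.** *There are functions $A,B\in C^\infty[0,1]$ with the following property. Let $X=[0,1]$, $Y=[-1,1]$ and*

$$F(x,y,\xi):=\xi_2+B(x)+y(\xi_1-A(x)),\qquad\xi\sim\mathcal N(\theta,I_2),$$

*and denote the optimal value by $v(\theta)$. Then:*

(i) *there is no estimator $T_N$ such that $N^{1/2}(T_N-v(\theta))$ converges in distribution for every $\theta\in\mathbb R^2$;*

(ii) *for $\alpha\in(0,1/2)$, there are no confidence intervals $[T_N^-,T_N^+]$ that, for every $\theta\in\mathbb R^2$, have length $O_p(N^{-1/2})$ and cover $v(\theta)$ with probability tending to $1-\alpha$.*

**Proof.** We first construct a Cantor set $\mathscr K$. Start with $[0,1]$. At stage $k\ge1$, divide each remaining interval into $4k+1$ equal parts, retain the $2k+1$ odd-numbered closed parts, and remove the $2k$ gaps between them.

Let $\delta_k:=e^{-k^3}$. On each gap of stage $k$, let $A'$ be a rescaled copy of a fixed nonnegative smooth bump, supported inside the gap and having integral $\delta_k$. Within each divided interval, put $B':=-A'$ on the $k$ left gaps and $B':=A'$ on the $k$ right gaps. Put $A'=B'=0$ on $\mathscr K$, and $A(0)=B(0)=0$. The gaps of stage $k$ have length at least $(5k)^{-k}$, and $\sum_k\delta_k(5k)^{kr}<\infty$ for every $r$. Hence $A$ and $B$ are infinitely differentiable.

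We have

$$v(\theta)=\theta_2+\min_x\{B(x)+|\theta_1-A(x)|\}.$$

Since $|B'|\le A'$, the optimal value at $\theta(x,v):=(A(x),v-B(x))$ is $v$.

Fix $(x,v)\in\mathscr K\times\mathbb R$. At stage $k$, the interval that contained $x$ after stage $k-1$ gives rise to $2k+1$ retained intervals. Their left endpoints $x_{k,i}$, $-k\le i\le k$, belong to $\mathscr K$. The variation of $A$ or $B$ over one of these intervals is at most $\sum_{l>k}(5l)^l\delta_l=o(\delta_k/k)$. Thus, uniformly in $i$,

$$A(x_{k,i})-A(x_{k,0})=i\delta_k+o(\delta_k),\qquad B(x_{k,i})-B(x_{k,0})=|i|\delta_k+o(\delta_k).$$

Put $N_k:=\lceil(k\delta_k^2)^{-1}\rceil$ and $\theta^k:=\theta(x_{k,0},v)$. For $h\in\mathbb R^2$ and large $k$, let $x_k(h):=x_{k,\lfloor h_1\sqrt k\rfloor}$, and choose any numbers

$$v_k(h)=v+N_k^{-1/2}(h_2+|h_1|+o(1)).$$

Then $(x_k(h),v_k(h))\to(x,v)$, and

$$\theta(x_k(h),v_k(h))=\theta^k+N_k^{-1/2}(h+o(1)). \tag{4.1}$$

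We need two standard facts. First, by sufficiency, the expectation under $\theta^k+N_k^{-1/2}h$ of a statistic of $N_k$ observations that is bounded by one has the form $\int\psi_k(z)\varphi(z-h)\,dz$. Here $|\psi_k|\le1$ and $\varphi$ is the standard normal density on $\mathbb R^2$. By weak-star compactness, a subsequence of these functions converges locally uniformly to a real analytic function of $h$.

Second, if continuous maps $G_N$ from a Baire metric space to a metric space converge pointwise to $G$, then there is a dense set of points $z$ such that $G_{N_k}(z_k)\to G(z)$ whenever $N_k\to\infty$ and $z_k\to z$. This is Osgood's theorem. We call such points *good*.

Suppose that an estimator as in (i) exists. The law of $N^{1/2}(T_N-v)$ under $\theta(x,v)$ is continuous on $\mathscr K\times\mathbb R$ in the Prokhorov metric. Choose a good point $(x,v)$, and let $\chi$ be the characteristic function of the limit at that point. Choose $z\ne0$ with $\chi(z)\ne0$. By (4.1), the expectation of $\exp\{\mathrm izN_k^{1/2}(T_{N_k}-v)\}$ under $\theta^k+N_k^{-1/2}h$ tends to

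$$\chi(z)\exp\{\mathrm iz(h_2+|h_1|)\}.$$

This function of $h$ is not analytic, a contradiction.

Suppose now that intervals as in (ii) exist. The sampling distributions are mutually absolutely continuous, so the atoms of all the endpoints $T_N^\pm$ form a countable set that does not depend on $\theta$. Let $\mathscr R$ be its complement in $\mathbb R$. The coverage probabilities are continuous on the Baire space $\mathscr K\times\mathscr R$. For $l=1,2,\dots$, the sets on which

$$\operatorname{Prob}\{N^{1/2}(T_N^+-T_N^-)>l\}\le1/2-\alpha\quad\text{for all }N \tag{4.2}$$

are closed and cover this space. Fix $l$ for which the set has nonempty interior. In this interior choose a point $(x,v)$ that is good for the coverage probabilities. Take $v_k(h)\in\mathscr R$, with $v_k(h)=v$ whenever $h_2+|h_1|=0$.

Along a subsequence, the probability under $\theta^k+N_k^{-1/2}h$ that the interval contains $v$ tends to an analytic function $\beta(h)$. By (4.1), $\beta(r,-r)=1-\alpha$ for $r\ge0$, and by analyticity the same holds for all real $r$.

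Take $h=(-l,l)$. Under $\theta(x_k(h),v_k(h))$, each of the two numbers

$$v\quad\text{and}\quad v_k(h)=v+(2l+o(1))N_k^{-1/2}$$

is then covered with probability tending to $1-\alpha$. Both are covered with probability at least $1-2\alpha-o(1)$. This contradicts (4.2). □

The problem in Theorem 4.2 satisfies (A1), so its SAA value is root-$N$ consistent for every $\theta$. If $A$ and $B$ were real analytic on a neighborhood of $[0,1]$, Theorem 3.1 would provide a normal limit at every $\theta$. Analyticity therefore cannot be weakened to infinite differentiability, whatever estimator is used.
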